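\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sN}{\mathsf N}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title[Conditional McKean--Vlasov SDEs in high dimensions]{Rectified deep neural networks overcome the curse of dimensionality for two classes of conditional McKean--Vlasov SDEs on the torus}
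\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study McKean--Vlasov SDEs on the $d$-dimensional torus whose coefficients depend on the conditional law of a hidden component given the current state. For two classes we prove that a Monte Carlo algorithm and ReLU networks approximate the solution at a fixed time with complexity polynomial in $d$ and in the reciprocal accuracy. In the first class the hidden component has finitely many states. Its conditional law and the density of the state enter the drift, the switching rates, and a scalar factor of the diffusion matrix, subject to dimension-free boundedness, Lipschitz, and monotonicity conditions. In the second class the hidden component is a $d$-dimensional diffusion, and one conditional expectation enters a drift with dimension-free Euclidean bound and Lipschitz constant. The $L^2$-norm of the initial density may grow polynomially in $d$, and the network results require that networks approximate the data. The main tool is a multilevel Picard scheme whose sampling tree recombines.
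\end{abstract}
\maketitle

\section{Introduction}

The coefficients of a McKean--Vlasov stochastic differential equation (SDE) depend on the law of its solution \cite{McK}. In many models this dependence is \emph{local}: a particle at $x$ reacts to the density at $x$, or to the conditional law of a second component given that the state equals $x$. Density dependence represents nonlinear Fokker--Planck equations \cite{BR}. Dependence on a conditional law occurs in Lagrangian turbulence models \cite{BJT} and in the calibration of local stochastic volatility models \cite{GHL,JZ,LSZ}.

We ask whether such equations can be approximated with complexity polynomial in the dimension $d$ and in the reciprocal of the accuracy $\epsilon$. For interactions of the form $\int\mu(x,y)\,\nu(dy)$ with a Lipschitz kernel the answer is known. Multilevel Picard (MLP) approximations achieve this for additive noise \cite{HKN}, for nonconstant diffusion \cite{NNS1}, and with jumps \cite{NNS2}. Neufeld and Nguyen \cite{NN}, whose work is our starting point, obtained the corresponding result for deep neural networks (DNNs). These results use that the interaction is an expectation, which can be estimated from samples at a dimension-free rate. A density or a regression function on a $d$-dimensional space cannot, in general, be estimated in this way. Particle methods therefore smooth the empirical measure, with a bandwidth such as $N^{-\beta/d}$ for $N$ particles (see, e.g., \cite{Oel,CHH}), and the resulting bounds are not polynomial in $d$ and $1/\epsilon$. The MLP and DNN results for partial differential equations in \cite{EHJK,HJKNW,HJKN}, and the recent gradient-dependent result \cite{BDFJK}, concern semilinear equations. A local interaction in the diffusion coefficient leads to a quasilinear system.

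In this paper we obtain polynomial complexity for two classes of local interactions on the torus. To our knowledge, no such bound was known for equations conditioned on a high-dimensional state. In the first class the hidden component has finitely many states and the interaction may enter the diffusion coefficient. The interaction has to satisfy a monotonicity condition, but it need not be small or smooth. In the second class the hidden component is itself high-dimensional and the interaction enters a bounded drift.

\subsection{Notations}
We identify $\T^d=\R^d/\mathbb Z^d$ with $[0,1)^d$. We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_2$ for the norm of $L^2(\T^d)$, and $\mathcal S_J$ for the set of probability vectors in $\R^J$. The \emph{cost} of an algorithm counts arithmetic operations, comparisons, roundings, evaluations of elementary functions and of the data, and draws of scalar normal or uniform random variables.

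\subsection{A mathematical framework for DNNs}
We use the networks of \cite{NN}.

\begin{setting}\label{dnn}
A DNN is a tuple $\Phi=(A_1,\dots,A_{H+1})$, $H\in\N$, of affine maps $A_n\colon\R^{k_{n-1}}\to\R^{k_n}$. Its realization and its number of parameters are
\[
\cR(\Phi)=A_{H+1}\circ(\cdot)^+\circ A_H\circ\dots\circ(\cdot)^+\circ A_1,\qquad
\cP(\Phi)=\sum_{n=1}^{H+1}k_n(k_{n-1}+1),
\]
where $(\cdot)^+$ is the componentwise positive part.
\end{setting}

\subsection{Main results}

\begin{setting}\label{model}
Let $d,J\in\N$, $T>0$, $c\ge1$, let $\Gamma\in\R^{J\times J}$ be symmetric and positive definite, and let $\sigma\in\R^{d\times d}$ be invertible. Let $\mathfrak c=(a_i,b_i,q_{ij})_{i,j\le J}$ be a Borel function on $\T^d\times(0,\infty)\times\mathcal S_J$ with $a_i\in[1/c,c]$, $b_i\in\R^d$, $\|b_i\|\le c$, and $q_{ij}\in[0,c]$. Define $\mu=(\beta,F,G)$ on $\T^d\times[0,\infty)^J$ by $\mu(x,0)=0$ and, for $r=\varrho w$ with $\varrho>0$, $w\in\mathcal S_J$, by
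\[
\beta_i(x,r)=r_ia_i,\qquad F_i(x,r)=r_ib_i,\qquad G_i(x,r)=\sum_{j}(r_jq_{ji}-r_iq_{ij}),
\]
with the coefficients evaluated at $(x,\varrho,w)$. Assume for all $x\in\T^d$, $r,r'\in[0,\infty)^J$ that
\begin{align}
\|\mu(x,r)-\mu(x,r')\|&\le c\|r-r'\|,\label{lip}\\
\langle\beta(x,r)-\beta(x,r'),\Gamma(r-r')\rangle&\ge c^{-1}\|r-r'\|^2.\label{mon}
\end{align}
Let $p_0\in L^2(\T^d;[0,\infty)^J)$ be a probability density on $\T^d\times\{1,\dots,J\}$.
\end{setting}

We consider a process $(X,Y)$ in $\T^d\times\{1,\dots,J\}$ with initial density $p_0$ such that
\begin{equation}\label{sde}
dX_t=\sigma b_{Y_t}\,dt+\sqrt{2a_{Y_t}}\,\sigma\,dW_t,\qquad Y\text{ jumps from $i$ to $j$ at rate }q_{ij}.
\end{equation}
All coefficients are evaluated at $\bigl(X_t,\varrho_t(X_t),\mathrm{Law}(Y_t\,|\,X_t)\bigr)$, where $\varrho_t$ is the density of $X_t$. A \emph{solution} is a solution of the corresponding martingale problem such that $(X_t,Y_t)$ has a density $p(t)\colon\T^d\to\R^J$ and $p\in L^2((0,T)\times\T^d)$.

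\begin{theorem}\label{main}
Assume Settings \ref{dnn} and \ref{model}, and let $\|p_0\|_2\le cd^c$. Then there is $\eta>0$, depending only on $(J,T,c,\Gamma)$, such that the following items hold for all $\epsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item Equation \eqref{sde} has a solution, and all solutions have the same densities $p(t)$.
\item There is a random function $\hat p$ with $\E\|\hat p-p(T)\|_2^2\le\epsilon^2$ whose value at any point is computed at cost at most $\eta d^\eta\epsilon^{-\eta}$.
\item Assume that for every $\varepsilon\in(0,1)$ there are DNNs with at most $cd^c\varepsilon^{-c}$ parameters that approximate $\mathfrak c$ uniformly, and $p_0$ in $L^2$, with error at most $\varepsilon$. Then there is a DNN $\Psi$ with $\cP(\Psi)\le\eta d^\eta\epsilon^{-\eta}$ and
\[
\Bigl(\int_{[0,1]^d}\|(\cR(\Psi))(x)-p(T,x)\|^2\,dx\Bigr)^{1/2}\le\epsilon.
\]
\end{enumerate}
\end{theorem}

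Let us comment on this statement. Items (i) and (ii) allow coefficients that are only measurable in $x$, and the networks in (iii) need not satisfy \eqref{lip} or \eqref{mon}. Since $\eta$ does not depend on $\sigma$, the side length of the torus plays no role. The $L^2$-error controls the law of $(X_T,Y_T)$ in total variation. It also controls the conditional law: if $\hat w$ is the normalization of $\hat p^+$, then the $\ell^1$-distance between $\hat w(X_T)$ and $\mathrm{Law}(Y_T|X_T)$ has mean at most $2\sqrt J\epsilon$. Condition \eqref{lip} holds, after enlarging $c$, if $\mathfrak c$ is Lipschitz in $w$ and in $\ln\varrho$ with dimension-free constants. Condition \eqref{mon} is a parabolicity condition, modelled on the coercivity used in \cite{JZ}. It restricts only $a$. It holds with $\Gamma=\mathrm{Id}$ if $a$ does not depend on $(\varrho,w)$, and for $J=1$ it says that $\varrho\mapsto\varrho\,a(x,\varrho)$ is uniformly increasing.

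\begin{remark}
Let $J=2$, let $\lambda_1,\lambda_2>0$ be arbitrary, and let $v\colon\T^d\to[1/c,c]$ be Borel. The periodic, multidimensional form of the calibrated regime switching model of \cite{JZ},
\[
dX_t=\Bigl(\frac{2v(X_t)\lambda_{Y_t}}{\E[\lambda_{Y_t}|X_t]}\Bigr)^{1/2}\sigma\,dW_t,
\]
satisfies \eqref{lip} and \eqref{mon} for a suitable $\Gamma$ and a larger $c$, both independent of $d$. Indeed, in the coordinates $(r_1,\varrho)$ the map $\beta/v$ is $(r_1,\varrho)\mapsto(B,\varrho)$ with $B=\lambda_1r_1\varrho/(\lambda_1r_1+\lambda_2(\varrho-r_1))$. The function $B$ has bounded derivatives, and $\partial_{r_1}B\ge\min\{\lambda_1/\lambda_2,\lambda_2/\lambda_1\}$. By Young's inequality, \eqref{mon} holds for the quadratic form $r_1^2+A\varrho^2$ if $A$ is large.
\end{remark}

In our second result both components are high-dimensional.

\begin{theorem}\label{second}
Let $d\in\N$, $T>0$, $c\ge1$, $\delta>0$. Let $f\colon\T^{2d}\to[0,1]$ and $b\colon\T^{2d}\times[0,1]\to\R^{2d}$ be Borel, with $\|b\|\le c$ and $b$ $c$-Lipschitz in its last argument. Let $p_0\in L^2(\T^d)$ be a probability density, and consider on $\T^{2d}$ the equation
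\begin{equation}\label{sde2}
d(X_t,Y_t)=b(X_t,Y_t,m_t(X_t))\,dt+dW_t,\qquad m_t(X_t)=\E[f(X_t,Y_t)\,|\,X_t],
\end{equation}
with $X_0\sim p_0$ and $Y_0=0$. Then there is $\eta>0$, depending only on $(T,c,\delta)$, such that the following items hold for all $\epsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item Equation \eqref{sde2} has a weak solution, and its time marginals are unique.
\item There is a random function $\hat m$, independent of $X$, with $\E|\hat m(X_T)-m_T(X_T)|\le\epsilon$, whose value at any point is computed at cost at most $\eta d(\|p_0\|_2/\epsilon)^{2+\delta}$.
\item Assume that $\|p_0\|_2\le cd^c$ and that for every $\varepsilon\in(0,1)$ there are DNNs with at most $cd^c\varepsilon^{-c}$ parameters that approximate $b$ and $f$ uniformly, and $p_0$ in $L^2$, with error at most $\varepsilon$. Then there is a DNN $\Psi$ with $\cP(\Psi)\le\eta d^\eta\epsilon^{-\eta}$ and $\E|(\cR(\Psi))(X_T)-m_T(X_T)|\le\epsilon$.
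\end{enumerate}
\end{theorem}

\subsection{Outline of the proof and organization of the paper}
In Section \ref{s2} we write the Fokker--Planck system of \eqref{sde} as a contraction in space-time $L^2$. This perturbation argument is standard; compare \cite{CDF}. The contraction contains a singular integral. To reach accuracy $\epsilon$ one needs $n\asymp\ln(1/\epsilon)$ Picard steps, and each step has to sample $\bar k\asymp\ln(1/\epsilon)$ scales. A direct MLP scheme therefore has at least $\bar k^{\,n}$ leaves, which is not polynomial.

Section \ref{s3} removes this obstruction and contains the main new idea. We separate the scales by time frequency, which makes their errors exactly orthogonal, so that different scales need not be sampled independently. We then give each scale its own stack of random shifts. Since shifts commute, the point reached by a branch does not depend on the order in which it visits the scales. The tree recombines, and $\bar k^{\,n}$ is replaced by $2^{\bar k}C^n$. The multilevel telescoping comes from \cite{EHJK,HJKNW}, the diagonalization in time is familiar from convolution quadrature \cite{BS}, and the stacks are borrowed from the abelian property in \cite{DF}.

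Section \ref{s4} turns the scheme into a DNN by fixing a good realization, as in \cite{HJKN,NN}, and proves Theorem \ref{main}. Section \ref{s5} proves Theorem \ref{second} with a measure-valued MLP scheme whose error is measured weakly in the hidden variable.

\section{Perturbation lemma}\label{s2}

In Sections \ref{s2}--\ref{s4} we assume Setting \ref{model}, and $C$ denotes constants that depend only on $(J,T,c,\Gamma)$. We equip $\R^J$ with the norm $|r|=\langle r,\Gamma r\rangle^{1/2}$, equip tuples of such vectors with the $\ell^2$-sum, and form all $L^2$-norms with $|\cdot|$. Note that $\|p_0\|_2\ge1/C$. Put $\nabla_\sigma=\sigma^\top\nabla$ and $\Delta_\sigma=\nabla_\sigma\cdot\nabla_\sigma$, and for a triple $\phi=(\phi^0,\phi^1,\phi^2)$ put
\[
\cA\phi=\Delta_\sigma\phi^0-\nabla_\sigma\cdot\phi^1+\phi^2 .
\]
On the Fourier mode $e^{2\pi i\langle\xi,x\rangle}$ we write $\chi=2\pi\sigma^\top\xi$ and $\lambda=\|\chi\|^2$. The density of any solution of \eqref{sde} satisfies $\partial_tp=\cA\mu(p)$ in distributions.

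The map $\beta(x,\cdot)$ is $c_1$-strongly monotone and $c_2$-Lipschitz for $|\cdot|$, with $c_1,c_2$ depending only on $c$ and $\Gamma$. Hence $c_1c_2^{-2}\beta(x,\cdot)-\mathrm{id}$ is Lipschitz with constant $\gamma=(1-c_1^2/c_2^2)^{1/2}<1$. A linear change of time multiplies $\mathfrak c$ by a constant. After adjusting $c$ and $T$ we may thus assume that $\beta(x,\cdot)-\mathrm{id}$ is $\gamma$-Lipschitz.

Let $P$ be the $|\cdot|$-projection of $\R^J$ onto $[0,\infty)^J$. It is $1$-Lipschitz, piecewise linear, and characterized by
\begin{equation}\label{kkt}
Pr\ge0,\qquad\Gamma(r-Pr)\le0,\qquad(Pr)_i\,(\Gamma(r-Pr))_i=0\quad\text{for all }i.
\end{equation}
Put $\sN(x,r)=\mu(x,Pr)-(Pr,0,0)$. For nonnegative $p$ the equation $\partial_tp=\cA\mu(p)$ becomes
\begin{equation}\label{pde}
\partial_tp=\Delta_\sigma p+\cA\sN(p),\qquad p(0)=p_0 .
\end{equation}
Let $\cI\phi$ be the solution of $\partial_tv=\Delta_\sigma v+\cA\phi$, $v(0)=0$. Then \eqref{pde} reads $p=\cT p$, where $\cT v=e^{t\Delta_\sigma}p_0+\cI\sN(v)$. For $S\in(0,\infty]$ let $\|v\|_\kappa^2=\int_0^Se^{-2\kappa t}\|v(t)\|_2^2\,dt$.

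\begin{lemma}[Perturbation lemma]\label{pert}
Let $\sN$ be any Borel function of $(t,x,r)$ that vanishes at $r=0$. Assume that, in $r$, the component $\sN^0$ is $\gamma$-Lipschitz with $\gamma<1$ and $\sN^1,\sN^2$ are $\Lambda$-Lipschitz. Let $\kappa_0\ge1$ satisfy $4\Lambda\kappa_0^{-1/2}\le1-\gamma$, and let $\kappa\ge\kappa_0$. Then
\begin{equation}\label{lin}
\|\cI\phi\|_\kappa\le\|\phi^0\|_\kappa+\kappa^{-1/2}\bigl(\|\phi^1\|_\kappa+\|\phi^2\|_\kappa\bigr).
\end{equation}
Moreover, \eqref{pde} has exactly one solution with $\|p\|_\kappa<\infty$, and all $v$ with $\|v\|_\kappa<\infty$ satisfy
\begin{equation}\label{stab}
\|v-p\|_\kappa\le\tfrac2{1-\gamma}\|v-\cT v\|_\kappa .
\end{equation}
\end{lemma}

\begin{proof}
On a Fourier mode, $\cI\phi$ is the convolution of $e^{-\lambda t}$ with $-\lambda\hat\phi^0-i\chi\cdot\hat\phi^1+\hat\phi^2$. By Young's inequality its weighted norm is at most
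\begin{equation}\label{mode}
(\kappa+\lambda)^{-1}\bigl(\lambda\|\hat\phi^0\|_\kappa+\sqrt\lambda\,\|\hat\phi^1\|_\kappa+\|\hat\phi^2\|_\kappa\bigr).
\end{equation}
Plancherel's theorem gives \eqref{lin}. Hence $\cT$ is a contraction with constant $(1+\gamma)/2$, which implies the remaining claims.
\end{proof}

From now on $\sN$ is the function in \eqref{pde}, $S=\infty$, $\kappa_0\le C$ is fixed, and $p$ is the solution from Lemma \ref{pert}. The next proof uses the dilation argument of B\'enilan and Crandall \cite{BC}.

\begin{lemma}[Regularity in time]\label{reg}
We have $p\in H^1_{\mathrm{loc}}((0,\infty);L^2)$, and for all $t>0$, $s\in[0,t]$,
\begin{equation}\label{hoelder}
\|p(t)\|_2\le Ce^{2\kappa_0t}\|p_0\|_2,\qquad
\|p(t)-p(s)\|_2\le Ce^{2\kappa_0t}\Bigl(\frac{t-s}t\Bigr)^{1/2}\|p_0\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa\ge\kappa_0$. Taking $v=0$ in \eqref{stab} gives $\|p\|_\kappa\le C\kappa^{-1/2}\|p_0\|_2$. For $\theta\in[1/2,1]$ the function $v(t)=p(\theta t)$ satisfies $\|v\|_\kappa^2\le2\|p\|_\kappa^2$ and
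\[
v-\cT v=(\theta-1)\,\cI\bigl((v,0,0)+\sN(v)\bigr).
\]
So \eqref{lin} and \eqref{stab} give $\|v-p\|_\kappa\le C(1-\theta)\|p\|_\kappa$. These difference quotient bounds show that $p\in H^1_{\mathrm{loc}}$ and $\|t\,\partial_tp\|_\kappa\le C\kappa^{-1/2}\|p_0\|_2$. The choice $\kappa=\kappa_0+1/t$ yields
\[
\int_t^{2t}\bigl(\|p(s)\|_2^2+t^2\|\partial_sp(s)\|_2^2\bigr)ds\le Cte^{4\kappa_0t}\|p_0\|_2^2 .
\]
By the Cauchy--Schwarz inequality this implies the first bound in \eqref{hoelder}, and the second one for $s\ge t/2$. For $s<t/2$ the second bound follows from the first.
\end{proof}

\begin{lemma}[Existence and uniqueness]\label{exist}
The function $p$ is nonnegative. Equation \eqref{sde} has a solution, and every solution has the densities $p(t)$.
\end{lemma}

\begin{proof}
Put $n=p-Pp$ and $B=p+\sN^0(p)=\beta(Pp)+n$. Since $\beta_i(x,r)=a_ir_i$, the characterization \eqref{kkt} shows that $PB=\beta(Pp)$ and $n=B-PB$. For almost every $t$, Lemma \ref{reg} and \eqref{pde} give $\Delta_\sigma B\in H^{-1}$. Hence $B$, $PB$, $n$, and $v=\Gamma n\le0$ belong to $H^1(\T^d)$, and
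\[
\frac12\frac d{dt}\|n\|_2^2=\sum_i\int\bigl(-\nabla_\sigma B_i\cdot\nabla_\sigma v_i+F_i(Pp)\cdot\nabla_\sigma v_i+G_i(Pp)v_i\bigr)dx .
\]
On $\{v_i=0\}$ we have $\nabla v_i=0$ almost everywhere. On $\{v_i<0\}$ we have $(Pp)_i=0$, and therefore $F_i(Pp)=0$, $G_i(Pp)\ge0$, and $\nabla(PB)_i=0$ almost everywhere. The right-hand side is thus at most $-\|\nabla_\sigma n\|_2^2$, so $\|n(t)\|_2$ is nonincreasing on $(0,\infty)$.

Regard $p_0$ as constant in time. Then $\cT p_0-p_0=\cI\mu(p_0)$, and \eqref{stab}, \eqref{mode}, and dominated convergence give $\kappa\|p-p_0\|_\kappa^2\to0$ as $\kappa\to\infty$. Since $|n|\le|p-p_0|$ and $\|n\|_2$ is nonincreasing, $n=0$. Total mass is conserved because $\sum_iG_i=0$.

To construct the process we follow Krylov's approximation argument \cite[Section 2.6]{Kry}. Insert $p$ into $\mathfrak c$, with arbitrary admissible values where $p=0$. Then $p$ solves a linear Fokker--Planck system with bounded measurable coefficients and generator $\mathcal L$. Mollify these coefficients and $p_0$. The resulting generators $\mathcal L^k$ define switching diffusions with smooth densities $p^k$. Lemma \ref{pert} applies to these linear systems, uniformly in $k$, with the Euclidean norm on $\R^J$ and after the time change that makes all $a_i\le1$. Hence \eqref{stab} and dominated convergence give $p^k\to p$ in $L^2((0,T)\times\T^d)$.

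The coefficients are bounded, so the processes are tight, and any limit is stochastically continuous and has the densities $p(t)$. For smooth $\varphi$, replacing $\mathcal L^k$ by $\mathcal L^l$ in the $k$-th martingale problem causes an error of at most $\|(\mathcal L^k-\mathcal L^l)\varphi\|_{L^2}\|p^k\|_{L^2}$ in the mean. The same bound holds for the limit with $\mathcal L$ and $p$. Letting $k\to\infty$ and then $l\to\infty$ shows that the limit solves \eqref{sde}. Uniqueness of the densities follows from Lemma \ref{pert} with $S=T$.
\end{proof}

\section{Recombining multilevel Picard approximations}\label{s3}

We allow inexact data, so that the result also applies to networks.

\begin{setting}\label{disc}
Let $I\in\N$ be larger than a sufficiently large constant $C$. Let $\tilde\mu$ and $\tilde p_0$ be Borel functions with
\begin{equation}\label{inexact}
|\tilde\mu(x,r)-\mu(x,r)|\le|r|/I\quad\text{for }r\in[0,\infty)^J,\qquad\|\tilde p_0-p_0\|_2\le1/I,
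\end{equation}
and put $\tilde\sN(x,r)=\tilde\mu(x,Pr)-(Pr,0,0)$. Let $h=T/I^4$, $N=I^5$, $\kappa=3\kappa_0$. For sequences $v=(v_j)_{j=1}^N$ of functions on $\T^d$ let $\|v\|^2=h\sum_j\|v_j\|_2^2$ and
\[
(Dv)_j=(v_j-e^{-\kappa h}v_{j-1})/h,\quad v_0:=v_N,\qquad K=(D-\Delta_\sigma)^{-1}\cA .
\]
Define $u_j=e^{-\kappa jh}p(jh)$, $\tilde g_j=e^{-\kappa jh}\tilde p_0$, and
\[
\tilde\cN(v)_j(x)=e^{-\kappa jh}\bigl[(\tilde p_0(x),0,0)+\tilde\sN(x,e^{\kappa jh}v_j(x))\bigr].
\]
Let $g$ and $\cN$ be the same objects for the exact data.
\end{setting}

\subsection{Discretization in time}
The matrix $D$ is circulant and hence normal. As $\kappa h\le1$, its eigenvalues $z$ satisfy $\operatorname{Re}z\ge\kappa/2\ge\kappa_0$ and $|z|\le2/h$. On an eigenvector of $D$ and a Fourier mode, $K$ acts as
\begin{equation}\label{symbol}
K\phi=\frac{-\lambda\phi^0-i\chi\cdot\phi^1+\phi^2}{z+\lambda}
=\frac{z\phi^0-i\chi\cdot\phi^1+\phi^2}{z+\lambda}-\phi^0 .
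\end{equation}
So $K$ satisfies \eqref{lin} with $\kappa_0$ in place of $\kappa$, and $K\cN$ is a contraction with constant $(1+\gamma)/2$.

\begin{lemma}\label{cons}
Let $\gamma_1=(3+\gamma)/4$. There are $\Lambda_1\le C$, $B\le C\|p_0\|_2$, and $\delta\le C\|p_0\|_2/I$ such that $\|u\|+\|\cN(u)\|\le B$ and, for all $v$,
\begin{equation}\label{contr}
\|\tilde g+K\tilde\cN(v)-u\|\le\gamma_1\|v-u\|+\delta,\qquad
\|\tilde\cN(v)-\cN(u)\|\le\Lambda_1\|v-u\|+\delta .
\end{equation}
\end{lemma}

\begin{proof}
The bound $B$ follows from \eqref{hoelder}. Put
\[
\rho_j=e^{-\kappa jh}\,\frac1h\int_{(j-1)h}^{jh}\bigl(\mu(p(t))-\mu(p(jh))\bigr)dt .
\]
By \eqref{hoelder}, $\|\rho\|^2\le Ch\sum_jj^{-1}e^{-2jh}\|p_0\|_2^2\le Ch^{1/2}\|p_0\|_2^2$. Integrating $\partial_tp=\cA\mu(p)$ over each time step shows that $y=u-g$ satisfies
\[
(D-\Delta_\sigma)y=\cA(\cN(u)+\rho)-h^{-1}e^{-\kappa h}(y_N,0,\dots,0).
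\]
The last term arises from the cyclic convention. By \eqref{hoelder} its norm is at most $Ch^{-1/2}e^{-IT}\|p_0\|_2$. Since $\|(D-\Delta_\sigma)^{-1}\|\le1$, we obtain $\|g+K\cN(u)-u\|\le C\|p_0\|_2/I$. Finally, \eqref{inexact} gives
\[
\|\tilde g-g\|+\|\tilde\cN(v)-\cN(v)\|\le C(1+\|u\|+\|v-u\|)/I .
\]
Together with the contraction property this proves \eqref{contr} for large $I$.
\end{proof}

\subsection{Sampling one frequency band}
Let $\bar k=\lfloor\log_2(4/h)\rfloor$. For $k\in\{1,\dots,\bar k\}$ let $\Pi_k$ be the spectral projection of $D$ onto the eigenvalues with $2^{k-1}\le|z|<2^k$. These projections are real, mutually orthogonal, commute with $K$, and sum to the identity.

Fix $k$ and $L\in\N$, and put $s=2^k$. For $z$ in the $k$-th band let $\alpha=z/s-1$ and $Q(y)=1-(1+\alpha y)(1+\bar\alpha y)$. Define numbers $c_n(z)$ and a weight $\omega$ by
\[
(1+\bar\alpha y)\sum_{l=0}^{L-1}Q(y)^l=\sum_nc_n(z)y^n,\qquad
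\omega(z,\tau)=\sqrt{2\pi\tau/s}\;e^{-s\tau/2}\sum_nc_n(z)\frac{(s\tau)^n}{n!}.
\]
Let $(Z^0_\nu,Z_\nu)\in\R\times\R^d$, $\nu\in\N$, be independent standard normal vectors, and put $\tau_\nu=(Z^0_\nu)^2/s$ and $\zeta_\nu=\sqrt{2\tau_\nu}\,\sigma Z_\nu$. Define
\begin{equation}\label{sample}
(\mathcal K\phi)(x)=\frac1{225^L}\sum_{\nu=1}^{225^L}\omega(D,\tau_\nu)\,\Pi_k\Bigl[D\phi^0-\frac{Z_\nu\cdot\phi^1}{\sqrt{2\tau_\nu}}+\phi^2\Bigr](x+\zeta_\nu)-\Pi_k\phi^0(x).
\end{equation}
This operator is real because $\omega(\bar z,\tau)=\overline{\omega(z,\tau)}$, and its range lies in that of $\Pi_k$.

\begin{lemma}\label{band}
For every deterministic $\phi$ we have $\E\|(\mathcal K-\Pi_kK)\phi\|^2\le9(4/5)^{2L}\|\Pi_k\phi\|^2$.
\end{lemma}

\begin{proof}
Both operators are diagonal with respect to the eigenvectors of $D$ and the Fourier modes, so we fix $z$ and $\xi$. Put $y=s/(s+\lambda)$. Then $1+\alpha y=(z+\lambda)/(s+\lambda)$ and
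\[
(s+\lambda)^2\ge|z+\lambda|^2\ge s^2/4+\lambda^2\ge(s+\lambda)^2/5 .
\]
Hence $0\le Q(y)\le4/5$. The variable $\tau=\tau_1$ has density $\sqrt{s/(2\pi\tau)}\,e^{-s\tau/2}$, so
\[
\E\bigl[\omega(z,\tau)e^{-\lambda\tau}\bigr]=\frac1{s+\lambda}\sum_nc_n(z)y^n=\frac{1-Q(y)^L}{z+\lambda}.
\]
Given $\tau$, the factor $e^{2\pi i\langle\xi,\zeta_1\rangle}$ has mean $e^{-\lambda\tau}$, and its product with $Z_1/\sqrt{2\tau}$ has mean $i\chi e^{-\lambda\tau}$. Compare with \eqref{symbol}. As $|z|$, $\sqrt\lambda$, and $1$ are all at most $|z+\lambda|$, the bias is at most $\sqrt3(4/5)^L|\phi|$.

Next, $|\alpha|^2\le2$ and $|\operatorname{Re}\alpha|\le1$ imply $\sum_n|c_n|2^n\le(1+2\sqrt2)\sum_{l<L}12^l\le12^L/2$. With $(s\tau)^n/n!\le2^ne^{s\tau/2}$ we get $|\omega|^2\le144^L\pi\tau/(2s)$. Since $\E\tau=1/s$, $|z|\le s$, and $s\ge1$, one summand in \eqref{sample} has second moment
\[
\E\Bigl[|\omega|^2\Bigl(|z\phi^0+\phi^2|^2+\frac{|\phi^1|^2}{2\tau}\Bigr)\Bigr]\le\pi\,144^L|\phi|^2 .
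\]
The variance of the average is thus at most $\pi(4/5)^{2L}|\phi|^2$, and $3+\pi\le9$.
\end{proof}

\subsection{The scheme and its error}
Fix $L_0\le C$ such that
\[
\vartheta:=3(4/5)^{L_0}\le\frac{1-\gamma_1}{64(\Lambda_1+1)},
\]
and put $M=225^{L_0}$. Take independent standard normal vectors $(Z^0_{k,i,\nu},Z_{k,i,\nu})$ for $k\le\bar k$ and $i,\nu\in\N$. We think of $i$ as a position in the $k$-th stack. Let $\mathcal K^j_{k,i}$ be the operator \eqref{sample} for the band $k$ and the order $L=L_0j$, built from the first $M^j$ vectors at position $i$ of that stack. Denote its shifts by $\zeta_{k,i,\nu}$, and put $\zeta_{k,i,0}=0$.

Let $\be_k$ be the unit vectors of $\N_0^{\bar k}$. For $\ba\in\N_0^{\bar k}$ put $U^\ba_0=0$, $\phi^\ba_{-1}=0$, $\phi^\ba_\ell=\tilde\cN(U^\ba_\ell)$ for $\ell\ge0$, and
\begin{equation}\label{mlp}
U^\ba_n=\tilde g+\sum_{k=1}^{\bar k}\sum_{\ell=0}^{n-1}\mathcal K^{\,n-\ell}_{k,\,\ba_k+1}\bigl(\phi^{\ba+\be_k}_\ell-\phi^{\ba+\be_k}_{\ell-1}\bigr),\qquad n\in\N .
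\end{equation}
Thus $\ba$ records how far each stack has been used. The summands for different $k$ are not independent.

\begin{lemma}\label{error}
Let $\gamma_2=(1+\gamma_1)/2$. Then $e_n:=(\E\|U^0_n-u\|^2)^{1/2}\le E_n:=B\gamma_2^n+4\delta/(1-\gamma_1)$ for all $n\in\N_0$.
\end{lemma}

\begin{proof}
By induction, $(U^\ba_\ell)_\ell$ is a function, not depending on $\ba$, of the shifted array $(Z^0_{k,\ba_k+i,\nu},Z_{k,\ba_k+i,\nu})_{k,i,\nu}$. Hence its law does not depend on $\ba$, and $(\phi_\ell^{\ba+\be_k})_\ell$ is independent of $\mathcal K^j_{k,\ba_k+1}$. Telescoping gives
\[
U^0_n-u=\sum_k\Pi_k\bigl(\tilde g+K\phi^{\be_k}_{n-1}-u\bigr)
+\sum_{\ell=0}^{n-1}\sum_k\bigl(\mathcal K^{\,n-\ell}_{k,1}-\Pi_kK\bigr)\bigl(\phi^{\be_k}_\ell-\phi^{\be_k}_{\ell-1}\bigr).
\]
In each sum over $k$ the terms are orthogonal for every realization. By equality of laws, the first sum has second moment
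\[
\sum_k\E\|\Pi_k(\tilde g+K\phi^0_{n-1}-u)\|^2=\E\|\tilde g+K\phi^0_{n-1}-u\|^2\le(\gamma_1e_{n-1}+\delta)^2 .
\]
By independence, Lemma \ref{band}, and equality of laws, the $\ell$-th inner sum has second moment at most
\[
\vartheta^{2(n-\ell)}\sum_k\E\|\Pi_k(\phi^0_\ell-\phi^0_{\ell-1})\|^2=\vartheta^{2(n-\ell)}\,\E\|\phi^0_\ell-\phi^0_{\ell-1}\|^2 .
\]
We have $e_0\le B\le E_0$. Assume that $e_\ell\le E_\ell$ for $\ell<n$. Then Lemma \ref{cons} gives $(\E\|\phi^0_\ell-\cN(u)\|^2)^{1/2}\le(\Lambda_1+1)E_\ell$ for $-1\le\ell<n$. Since $E_\ell\le\gamma_2^{\ell-n}E_n$ and $\gamma_2\ge1/2$,
\[
e_n\le\frac{\gamma_1}{\gamma_2}E_n+\delta+4(\Lambda_1+1)E_n\sum_{j\ge1}(2\vartheta)^j
\le\Bigl(1-\frac{1-\gamma_1}2+\frac{1-\gamma_1}4+\frac{1-\gamma_1}4\Bigr)E_n=E_n .\qedhere
\]
\end{proof}

\subsection{Counting the evaluations}
Give $\nu\in\N_0$ the weight $\min\{j\in\N:\nu\le M^j\}$. A \emph{record} is a tuple $\bv=(\bv_1,\dots,\bv_{\bar k})$ of finite, possibly empty words over $\N_0$. Let $|\bv|$ be the total weight of its letters and $\ba(\bv)$ the vector of the lengths of its words, and put
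\[
\zeta(\bv)=\sum_{k}\sum_{i\le\ba_k(\bv)}\zeta_{k,i,\bv_k(i)} .
\]
A \emph{node} is a pair $(\ell,\bv)$ with $\ell\in\N_0$ and $\ell+|\bv|\le n$.

\begin{lemma}\label{count}
There are at most $(n+1)2^{\bar k}(5M)^n$ nodes. For every $x$ and every node $(\ell,\bv)$, the value $U^{\ba(\bv)}_\ell(x+\zeta(\bv))$ is a linear combination, with matrix coefficients that do not depend on $x$, of $\tilde g(x+\zeta(\bv))$ and the values $\phi^{\ba(\bv')}_{\ell'}(x+\zeta(\bv'))$ at nodes $(\ell',\bv')$ with $\ell'<\ell$.
\end{lemma}

\begin{proof}
By \eqref{sample} and \eqref{mlp}, the values needed are those of $\phi_{\ell'}^{\ba(\bv)+\be_k}$ and $\phi_{\ell'-1}^{\ba(\bv)+\be_k}$ at the points $x+\zeta(\bv)+\zeta_{k,\ba_k(\bv)+1,\nu}$, where $\ell'<\ell$ and $0\le\nu\le M^{\ell-\ell'}$. Let $\bv'$ arise from $\bv$ by appending $\nu$ to the $k$-th word. Then $\ba(\bv')=\ba(\bv)+\be_k$, and the point is $x+\zeta(\bv')$ because addition is commutative. Also $\ell'+|\bv'|\le\ell+|\bv|\le n$. This proves the second claim.

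At most $2M^j$ letters have weight $j$. With $t=1/(5M)$, the sum of $t^{\text{weight}}$ over all letters is therefore at most $1/2$. The sum over all words is at most $2$, and the sum over all records is at most $2^{\bar k}$. Hence at most $2^{\bar k}(5M)^n$ records have $|\bv|\le n$.
\end{proof}

\begin{proposition}\label{alg}
Assume Setting \ref{disc}, let $n=\lceil\ln I/\ln(1/\gamma_2)\rceil$, and put
\[
\hat p=I^{-3}\sum_{I^4-I^3<j\le I^4}e^{\kappa jh}\,(U^0_n)_j .
\]
Then $(\E\|\hat p-p(T)\|_2^2)^{1/2}\le CI^{-1/2}\|p_0\|_2$. The value $\hat p(x)$ is obtained by linear operations from at most $I^C$ evaluations of $P$, $\tilde\mu(x+\zeta,\cdot)$, and $\tilde p_0(x+\zeta)$. The shifts $\zeta$ and the coefficients do not depend on $x$, and the total cost is at most $(dI)^C$.
\end{proposition}

\begin{proof}
Lemmas \ref{cons} and \ref{error} give $e_n\le C\|p_0\|_2/I$. The averaging window has length $T/I$. The Cauchy--Schwarz inequality and \eqref{hoelder} therefore bound the error by $e^{\kappa T}(I/T)^{1/2}e_n+CI^{-1/2}\|p_0\|_2$.

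Since $2^{\bar k}\le4/h$ and $n\le C\ln I$, there are at most $I^C$ nodes. We process each node once, in increasing order of $\ell$, which takes $N$ evaluations of $P$ and $\tilde\mu$ and one of $\tilde p_0$. The $N\times N$ matrices in \eqref{sample} are computed by the discrete Fourier transform from explicit polynomials of degree less than $2L_0n$.
\end{proof}

\section{Deep neural networks}\label{s4}

\subsection{Programs with gates}
A \emph{program} of length $S$ with input $x\in\R^d$ computes successively
\[
y_s=A_s\,\one_{\{A'_s>0\}},\qquad s=1,\dots,S,
\]
where $A_s$ and $A_s'$ are affine functions of $(x,y_1,\dots,y_{s-1})$. Its output is an affine function of $(x,y_1,\dots,y_S)$. Lengths add under composition, and affine operations are free. We use three building blocks.

\begin{enumerate}[(a)]
\item Taking $A_s=A'_s$ shows that $\cR(\Phi)$ is a program of length at most $\cP(\Phi)$.
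\item For $t\in[0,2)$ we have $t\bmod1=t-1+\one_{\{1-t>0\}}$. So a fixed shift on $\T^d$ is a program of length $d$.
\item For $t\in[-R,R]$ and $\varepsilon\in(0,1)$, the number $[t]=-R+\varepsilon\sum_{l=1}^{\lceil2R/\varepsilon\rceil}\one_{\{t+R-l\varepsilon>0\}}$ satisfies $|[t]-t|\le\varepsilon$. The product $(y,t)\mapsto y\,[t]$ is a program of length $\lceil2R/\varepsilon\rceil$, valid for all $y\in\R$.
\end{enumerate}

\begin{lemma}\label{gate}
For every program of length $S\ge1$ with output in $\R^J$ there are DNNs $\Psi_R$, $R\in\N$, with $\cP(\Psi_R)\le200J(d+S)^3$ whose realizations are uniformly bounded on $[0,1]^d$ and converge pointwise to the output.
\end{lemma}

\begin{proof}
Replace each gate $A\one_{\{A'>0\}}$ by
\[
A-\bigl(A-R(A')^+\bigr)^++\bigl(-A-R(A')^+\bigr)^+,
\]
which clips $A$ to $[-R(A')^+,R(A')^+]$. For fixed $(A,A')$ this equals the gate once $R$ is large. By induction on $s$, for fixed $x$ all values are exact once $R$ is large. The replacement is bounded by $|A|$, which gives the uniform bound. The new computation has $3S$ rectified units. Compute one unit per layer, and carry along $x^+$, $(-x)^+$, and all earlier units; these are nonnegative and pass through $(\cdot)^+$ unchanged. This gives $3S$ hidden layers of width at most $2d+3S$.
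\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Item (i) is Lemma \ref{exist}. Take $I=\lceil C\|p_0\|_2^2\epsilon^{-2}\rceil$ with $C$ so large that Proposition \ref{alg} gives a root mean square error of at most $\epsilon/2$ in the Euclidean norm. With exact data this proves (ii).

For (iii) let $1/\varepsilon$ be an integer multiple of $I$, and take the networks for $\mathfrak c$ and $p_0$ with accuracy $\varepsilon$. The second one is $\tilde p_0$. Given $r\in[0,\infty)^J$, put $\varrho=\sum_ir_i$ and
\[
\tilde w_i=\varepsilon\sum_{l=1}^{1/\varepsilon}\one_{\{r_i-l\varepsilon\varrho>0\}}\quad(i<J),\qquad\tilde w_J=1-\sum_{i<J}\tilde w_i .
\]
Then $\tilde w\in\mathcal S_J$ and $|\varrho\tilde w-r|\le C\varepsilon|r|$, and both $\tilde w$ and $\varrho\tilde w$ are computed by a program of length at most $C/\varepsilon$. Evaluate the network for $\mathfrak c$ at $(x,\varrho,\tilde w)$, round each component with mesh $\varepsilon/d$, and form the products with $\varrho\tilde w_i$ by (c). This defines a program $\tilde\mu$ of length at most $(d/\varepsilon)^C$ with $|\tilde\mu(x,r)-\mu(x,\varrho\tilde w)|\le C\varepsilon|r|$. By \eqref{lip}, condition \eqref{inexact} holds for a suitable $\varepsilon\ge1/(CI)$.

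Every continuous piecewise linear function is the realization of a DNN \cite[Theorem 2.1]{ABMM}. Hence $P$ is a program of length at most $C$. Fix a realization of the normal vectors with $\|\hat p-p(T)\|_2\le\epsilon/2$. By Proposition \ref{alg}, (a), and (b), this $\hat p$ is a program of length at most $(dI)^C$ on $[0,1)^d$. Lemma \ref{gate} and dominated convergence give a DNN with at most $(dI)^C$ parameters within $\epsilon/2$ of $\hat p$ in $L^2$. Since $I\le Cd^{2c}\epsilon^{-2}$, the proof is complete.
\end{proof}

\section{A high-dimensional hidden component}\label{s5}

We now assume the hypotheses of Theorem \ref{second}, and $C$ depends only on $(T,c)$. A \emph{kernel} $\nu$ assigns to each $x\in\T^d$, measurably, a finite signed or vector measure $\nu(x,dy)$ on $\T^d$. Put $\bar\nu(x)=\nu(x,\T^d)$. For $\zeta=(\zeta^1,\zeta^2)\in\R^{2d}$ put $(S_\zeta\nu)(x,A)=\nu(x-\zeta^1,A-\zeta^2)$. Let $Z$ be standard normal in $\R^{2d}$.

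For Borel $m\colon[0,T]\times\T^d\to[0,1]$, Girsanov's theorem gives a solution, unique in law, of the first equation in \eqref{sde2}. Write its law at time $t$ as $p^m_t(x,dy)\,dx$. If $X_0$ is uniform and the drift is zero, then $X_t$ is uniform. Under that reference measure, $\bar p^{\,m}_t(X_t)$ is the conditional expectation of $p_0(X_0)$ times the Girsanov density. Hence $\|\bar p^{\,m}_t\|_2\le B:=e^{c^2T}\|p_0\|_2$. It\^o's formula for the heat semigroup and Gaussian integration by parts give
\begin{equation}\label{duhamel}
p^m_t=\E\bigl[S_{\sqrt tZ}(p_0\delta_0)\bigr]+\int_0^t\tau^{-1/2}\,\E\bigl[S_{\sqrt\tau Z}(Z\cdot F_{t-\tau})\bigr]d\tau,
\end{equation}
where $F_s(x,dy)=b(x,y,m_s(x))\,p^m_s(x,dy)$.

\begin{proof}[Proof of Theorem \ref{second} (i)]
For a flow $p$ of probability kernels let $m[p]=\int f\,dp/\bar p$, with $0/0=0$, and let $\cT p=p^{m[p]}$. Then $\int\bar p'_t\,|m[p]_t-m[p']_t|\,dx\le2\|p_t-p'_t\|_{\mathrm{TV}}$. Use the norm $\sup_te^{-\kappa t}\|\cdot\|_{\mathrm{TV}}$. From \eqref{duhamel},
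\[
\|\cT p-\cT p'\|\le C\kappa^{-1/2}\bigl(\|\cT p-\cT p'\|+\|\cT p'-p'\|+\|p-p'\|\bigr).
\]
For large $\kappa$ this gives $\|\cT p-\cT p'\|\le\frac14(\|\cT p'-p'\|+\|p-p'\|)$. Hence the iterates of $\cT$ converge, their limit is a fixed point, and the fixed point is unique.
\end{proof}

Let $p$, $m$, $F$ now belong to the solution. For a random $\R^k$-valued kernel put
\[
\|\nu\|_*^2=\sup_\varphi\,\E\int_{\T^d}\Bigl\|\int\varphi(x,y)\,\nu(x,dy)\Bigr\|_H^2dx .
\]
The supremum runs over separable Hilbert spaces $H$ and deterministic Borel maps $\varphi$ from $\T^{2d}$ to the linear operators $\R^k\to H$ of norm at most $1$. We use the following properties.

\begin{enumerate}[(N1)]
\item Multiplying a scalar kernel by a deterministic vector function of $(x,y)$, or any kernel by a random scalar function of $x$, increases $\|\cdot\|_*$ at most by the supremum of that function.
\item If $\psi$ is random and $\|\psi(x,y)\|\le\bar\psi(x)$, then $\|\psi p_t\|_*^2\le\E\|\bar\psi\,\bar p_t\|_2^2$.
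\item If $\nu$ is $\R^{2d}$-valued and independent of $Z$, then $\|S_{\sqrt\tau Z}(Z\cdot\nu)\|_*\le\|\nu\|_*$.
\item The average of $n$ independent copies of $\nu$ is within $n^{-1/2}\|\nu\|_*$ of $\E\nu$, and $\|\E\nu\|_*\le\|\nu\|_*$.
\end{enumerate}
Properties (N1), (N2), and (N4) are checked for each $\varphi$ separately. For (N3), translate $x$ and note that $v\mapsto\langle Z,v\rangle\varphi((x,y)+\sqrt\tau Z)$ is an operator of norm at most $1$ from $\R^{2d}$ to $L^2(\mathrm{Law}(Z);H)$. This is why we allow Hilbert space valued test functions: no factor $\sqrt d$ appears.

Let $I\in\N$, and let $\tilde b$, $\tilde f$, $\tilde p_0$ be Borel and within $1/I$ of $b$, $f$ (uniformly) and $p_0$ (in $L^2$). For a scalar kernel $\nu$ define
\[
\hat m[\nu](x)=\frac1I\sum_{l=1}^I\one_{\{\int\tilde f(x,y)\nu(x,dy)>(l/I)\bar\nu(x)\}},\qquad
\tilde F[\nu](x,dy)=\tilde b\bigl(x,y,\hat m[\nu](x)\bigr)\nu(x,dy).
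\]

\begin{lemma}\label{nonlin}
For every random scalar kernel $\nu$ and every $t\in[0,T]$,
\[
\bigl(\E\|\bar p_t(\hat m[\nu]-m_t)\|_2^2\bigr)^{1/2}+\|\tilde F[\nu]-F_t\|_*\le C\bigl(\|\nu-p_t\|_*+B/I\bigr).
\]
\end{lemma}

\begin{proof}
Write $\hat m=\hat m[\nu]$ and $\Delta=|\int\tilde f\,d\nu-\int f\,dp_t|+|\bar\nu-\bar p_t|$. Then $(\E\|\Delta\|_2^2)^{1/2}\le3\|\nu-p_t\|_*+B/I$. The $l$-th indicator can differ from $\one_{\{m_t>l/I\}}$ only if $\bar p_t|m_t-l/I|\le\Delta$. Counting such $l$ gives $\bar p_t|\hat m-m_t|\le2\Delta+2\bar p_t/I$, which bounds the first term. Next,
\[
\tilde F[\nu]-F_t=\tilde b(\cdot,\hat m)(\nu-p_t)+\bigl(\tilde b(\cdot,\hat m)-b(\cdot,m_t)\bigr)p_t .
\]
The last summand is controlled by (N2), since its factor is at most $c|\hat m-m_t|+1/I$ in norm. For the other one write
\[
\tilde b(\cdot,\hat m)=\tilde b(\cdot,0)+\sum_{l=1}^I\one_{\{\hat m\ge l/I\}}\bigl(\tilde b(\cdot,l/I)-\tilde b(\cdot,(l-1)/I)\bigr).
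\]
Each difference is deterministic and bounded by $(c+2)/I$. So (N1) gives the bound $(2c+3)\|\nu-p_t\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second} (ii) and (iii)]
Fix an integer $M\ge5$. Let $\tau=tV^2$ with $V$ uniform on $(0,1)$, so that $\tau$ has density $1/(2\sqrt{t\tau})$ on $(0,t)$. Put $\nu_0=0$ and
\begin{align*}
\nu_n(t)={}&\frac1{M^n}\sum_{i=1}^{M^n}S_{\sqrt tZ}(\tilde p_0\delta_0)\\
&+\sum_{\ell=1}^{n-1}\frac{2\sqrt t}{M^{n-\ell}}\sum_{i=1}^{M^{n-\ell}}S_{\sqrt\tau Z}\Bigl(Z\cdot\bigl(\tilde F[\nu_\ell(t-\tau)]-\tilde F[\nu_{\ell-1}(t-\tau)]\bigr)\Bigr).
\end{align*}
Here every summand uses its own independent copies of $V$, $Z$, $\nu_\ell$, and $\nu_{\ell-1}$. Since $\tilde F[0]=0$, the expectation telescopes to the right-hand side of \eqref{duhamel} with $\tilde p_0$ and $\tilde F[\nu_{n-1}]$ in place of $p_0$ and $F$.

For $\kappa\ge1$ let $e_n=\sup_{t\le T}e^{-\kappa t}\|\nu_n(t)-p_t\|_*$. By (N3), (N4), and Lemma \ref{nonlin}, the weighted bias is at most $C\kappa^{-1/2}e_{n-1}+CB/I$. The weighted fluctuation of the first average is at most $CBM^{-n/2}$, and that of level $\ell$ is at most
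\[
CM^{-(n-\ell)/2}\bigl(\kappa^{-1/4}(e_\ell+e_{\ell-1})+B/I\bigr).
\]
Choose $\kappa$ large, depending only on $(M,T,c)$. Then, with $C_1\ge1$ depending only on $(T,c)$,
\[
e_n\le C_1B\bigl(M^{-n/2}+1/I\bigr)+\frac14\sum_{\ell=0}^{n-1}M^{-(n-\ell)/2}e_\ell .
\]
As $e_0\le B$, induction gives $e_n\le2C_1B((2/\sqrt M)^n+1/I)$. By Lemma \ref{nonlin} and the Cauchy--Schwarz inequality, $\hat m=\hat m[\nu_n(T)]$ satisfies
\[
\E|\hat m(X_T)-m_T(X_T)|=\E\int\bar p_T|\hat m-m_T|\,dx\le Ce^{\kappa T}B\bigl((2/\sqrt M)^n+1/I\bigr).
\]
Take the smallest $n$ and $I$ for which each of the two terms is at most $\epsilon/4$.

The measure $\nu_n(t)(x,\cdot)$ is a finite sum of atoms whose positions do not depend on $x$. The size $s_n$ of the recursion tree satisfies $s_0=0$ and $s_n\le M^n+\sum_{\ell=1}^{n-1}M^{n-\ell}(1+s_\ell+s_{\ell-1})$, so $s_n\le(5M)^n$. Each atom is updated at most $n$ times, and $\hat m[\nu]$ is found by a division and a rounding. The cost is therefore at most $Cdn(5M)^n$. Since $\ln(5M)/\ln(\sqrt M/2)\to2$ as $M\to\infty$, a large $M$ proves (ii) with exact data.

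For (iii) take networks of accuracy $1/(2I)$. Let $\tilde b$ and $\tilde f$ be their outputs, rounded componentwise as in (c) with mesh $1/(4dI)$. Fix a realization with error at most $\epsilon/2$. By (a)--(c), the weights of all atoms and the function $\hat m$ are computed by a program of length polynomial in $d$ and $1/\epsilon$. Lemma \ref{gate} and dominated convergence with respect to the law of $X_T$ complete the proof.
\end{proof}

\section{Conclusion}
Theorems \ref{main} and \ref{second} show that conditioning on a high-dimensional state need not cause the curse of dimensionality. Under their hypotheses the approximations are given by explicit randomized algorithms as well as by DNNs of polynomial size. The exponent in Theorem \ref{main} depends on the constants in \eqref{lip} and \eqref{mon}, and we have not optimized it. Our proofs do not cover degenerate diffusion, an interaction that changes the shape of the diffusion matrix, or a continuous hidden component that acts on the diffusion. They also say nothing about finding the networks by gradient-based training. These questions remain for future research.

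\end{document}
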